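\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Sp}[1]{\boldsymbol{#1}}

\title{Global stability of a synthetic integral feedback circuit:\\ NP-hardness and inapproximability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The autocatalytic integral controller regulates a molecular species with three reactions, and its local stability on a unimolecular network can be tested in polynomial time. Adaptation to large perturbations requires more, namely convergence from every positive initial condition. We prove that, for the deterministic rate equations, detecting the failure of this property is NP-hard. This is so even for acyclic pathways of first-order conversions, for which the closed loop has a single bimolecular reaction. Unless P=NP, the global stability threshold of the controller cannot be approximated in polynomial time within a factor $d^{1/700}$, where $d$ is the number of species. Unless NP=coNP, no family of short, efficiently checkable stability certificates always comes within that factor. The decision problem is also NP-hard for the antithetic integral controller. These are worst-case results over networks of unbounded size.
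\end{abstract}

\section*{Introduction}

Integral feedback lets a cell return a concentration to its set-point after a lasting change in its environment \cite{Yi}. Two chemical implementations have received particular attention. The antithetic controller uses two species that annihilate each other \cite{BGK} and has been built in bacteria \cite{Aoki}. The autocatalytic controller of Briat, Zechner and Khammash \cite{BZK} uses one self-replicating species and admits a DNA implementation. Its analysis in \cite{BZK} ends in a simple tuning rule. For a stable unimolecular network, one computes a threshold $\bar\alpha$ from a polynomial equation and keeps the \emph{stability coefficient} $\alpha$ of the controller below it. Related motifs obey similar rules \cite{Briat}. These rules come from linearization, so they only cover trajectories that start near the equilibrium. Switching the circuit on, or changing a rate substantially, need not produce such a trajectory.

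A global version of the rule is therefore desirable, and there are reasons to expect one. With the autocatalytic controller, the closed loop is a logistic equation with a distributed delay. For a single discrete delay, the local and global thresholds coincide, as conjectured by Wright \cite{Wright} and proved by van den Berg and Jaquette \cite{vdBJ}. The closed loop is also a linear system in feedback with one increasing scalar function, the classical setting of multiplier tests \cite{ZF}. For the antithetic controller, boundedness has been proved for short cascades \cite{Wafi}, and global stability for first-order networks \cite{Jong}. The negative results known to us use far more nonlinearity. Stability is NP-hard to decide for general cubic vector fields \cite{AP}, and for discrete-time systems in which a scalar nonlinearity multiplies an entire matrix \cite{BT}. Reaction networks can approximate arbitrary dynamics when many bimolecular reactions are available \cite{Dack}.

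We show here that no efficient global rule exists unless P=NP, even if a large amount of conservatism is accepted. From any graph we build an acyclic pathway of first-order conversions. If the graph has no clique of a prescribed size, the controlled pathway converges from every initial condition, over a wide range of $\alpha$. If it has one, the equilibrium is still locally stable over that range, but an open set of trajectories oscillates forever. A single bimolecular reaction is thus enough to make global stability intractable, whereas first-order networks only require linear algebra. Several ingredients are borrowed. The link between cliques and quadratic forms on nonnegative vectors is due to Motzkin and Straus \cite{MS}, and the encoding of a graph in a translation-invariant one follows Codenotti, Gerace and Vigna \cite{CGV}. The two regimes mirror the stable and catastrophic pair potentials of statistical mechanics \cite{Ruelle,CP}. Using time slots to make one nonlinear element act as many is an idea from reservoir computing \cite{App}, and nonnegativity of signals has been exploited in stability tests in \cite{Ebi}. Our contribution is to realize this dichotomy in a positive linear network of polynomial size under a fixed controller motif, and to control all trajectories when there is no clique.

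\section*{Results and Discussion}

\textbf{The reaction network.} The controlled network has $d$ species and first-order mass-action kinetics $\dot x=Ax$. The species $\Sp{X_1}$ is actuated and $\Sp{Y}=\Sp{X_d}$ is measured. As in \cite{BZK}, the matrix $A$ is Metzler and Hurwitz, and $e_d^TA^{-1}e_1\neq0$. Our hard instances belong to the subclass of \emph{pathways}
\begin{equation}\label{eq:path}
\Sp{X_i}\xrightarrow{\ p_i\ }\Sp{X_{i+1}},\qquad \Sp{X_i}\xrightarrow{1-p_i}\Sp{Y}\quad(1\le i\le d-1),\qquad \Sp{Y}\xrightarrow{\ 1\ }\Sp{\emptyset},
\end{equation}
with rational $p_i\in[0,1]$ and $p_{d-1}=0$. A molecule moves down a chain and may be converted into the product at each step. There is no cycle and no catalysis, and all species have the same lifetime.

\medskip\noindent
\textbf{The control problem and the controller.} The controller of \cite{BZK} consists of the reactions
\[
\Sp{V}\xrightarrow{\alpha\mu}\Sp{V}+\Sp{V},\qquad \Sp{V}+\Sp{Y}\xrightarrow{\ \alpha\ }\Sp{Y},\qquad \Sp{V}\xrightarrow{\ k\ }\Sp{V}+\Sp{X_1},
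\]
where $\mu>0$ is the reference and $k>0$ is the gain. The closed loop is
\begin{equation}\label{eq:cl}
\dot x=Ax+e_1kv,\qquad \dot v=\alpha v(\mu-y),\qquad y=x_d .
\end{equation}
It has exactly one equilibrium with $v>0$, and $y=\mu$ there. We call the closed loop \emph{globally stable} if this equilibrium is locally asymptotically stable and attracts every solution with $x(0)\ge0$ and $v(0)>0$. The \emph{global threshold} $\alpha_g$ is the largest number such that this holds for all $\alpha\in(0,\alpha_g)$. The problem is to compute $\alpha_g$, or a useful lower bound for it.

\medskip\noindent
\textbf{Local stability and average tracking.} Two weaker properties are easy. Local exponential stability is decided in polynomial time by the Routh--Hurwitz criterion. Convergence of the time-average of $y$ to $\mu$, obtained in \cite{BZK} under a boundedness assumption, holds for all parameter values (Proposition \ref{p:perm} of the Supplementary Material).

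\medskip\noindent
\textbf{Global stability.} Our main result encodes the clique problem in the convergence of $y$ itself.

\begin{theorem}\label{t:main}
There are an integer $n_0$ and a polynomial-time algorithm with the following property. Given a graph $G$ with $n\ge n_0$ vertices and an integer $2\le K\le n$, it returns a pathway \eqref{eq:path} with $d=n^{682}+1$ species and a number $a_0>0$. The $p_i$ and $a_0$ are ratios of integers bounded by a polynomial in $n$. For all $\mu,k>0$, and with $\alpha_0=a_0/\mu$:
\begin{enumerate}
\item[(a)] the positive equilibrium of \eqref{eq:cl} is locally exponentially stable for all $\alpha\in(0,n\alpha_0]$;
\item[(b)] if $G$ has no clique of size $K$, then \eqref{eq:cl} is globally stable for all $\alpha\in(0,n\alpha_0]$;
\item[(c)] if $G$ has a clique of size $K$, then for every $\alpha\in[\alpha_0,n\alpha_0]$ there is a nonempty open set of positive initial conditions for which $\limsup_{t\to\infty}y(t)\ge1.05\,\mu$.
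\end{enumerate}
\end{theorem}

The difficulty therefore does not come from borderline cases. At $\alpha=\alpha_0$ the equilibrium has a gain margin of at least $n$, and failure means an overshoot of five percent that recurs forever.

\medskip\noindent
\textbf{Consequences for tuning.} Since the clique problem is NP-complete \cite{Karp}, we obtain the following.

\begin{corollary}\label{c:main}
Consider the closed loop \eqref{eq:cl} on pathways \eqref{eq:path}, with rational parameters.
\begin{enumerate}
\item[(a)] Deciding whether it fails to be globally stable is strongly NP-hard.
\item[(b)] Unless P=NP, no polynomial-time algorithm always returns a number in $[d^{-1/700}\alpha_g,\ \alpha_g]$.
\item[(c)] Unless NP=coNP, there is no sound system of certificates for global stability, checkable in polynomial time, that has a certificate of polynomial length whenever $\alpha\le d^{-1/700}\alpha_g$.
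\end{enumerate}
\end{corollary}

Statement (c) does not depend on how a certificate is found. It applies to rational solutions of linear matrix inequalities, and hence to multipliers and sum-of-squares Lyapunov functions presented in that form, as long as their bit length is polynomial.

\medskip\noindent
\textbf{The antithetic controller.} With unit reference and sensing rates, the controller of \cite{BGK} gives
\begin{equation}\label{eq:aif}
\dot x=Ax+e_1kz_1,\qquad \dot z_1=1-\eta z_1z_2,\qquad \dot z_2=y-\eta z_1z_2 .
\end{equation}
The same pathways are hard for it.

\begin{theorem}\label{t:aif}
For the pathway of Theorem \ref{t:main}, one can compute $k,\eta>0$, again ratios of polynomially bounded integers, for which the equilibrium of \eqref{eq:aif} is locally exponentially stable. If $G$ has no clique of size $K$, it attracts all nonnegative solutions. Otherwise $\limsup_{t\to\infty}y(t)\ge1.05$ on a nonempty open set of positive initial conditions. Detecting the failure of global stability of \eqref{eq:aif} is therefore strongly NP-hard.
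\end{theorem}

\noindent
\textbf{The mechanism.} The pathway gives the controller a long, nearly periodic memory. A pulse of $\Sp{V}$ encourages later pulses at certain lags, modulo the period, and discourages them at others. The favorable lags encode the edges of $G$. All these lags fill a tiny fraction of the period, so they hardly affect the linearization. They matter greatly for a train of narrow pulses. A clique of size $K$ gives a train whose pulses reinforce each other indefinitely. Without such a clique, the net interaction is nonpositive for \emph{every} nonnegative signal, and this forces convergence.

\medskip\noindent
\textbf{Scope.} Our instances are very large, and we have not optimized the exponents. The results leave room for sharp criteria on small networks or special topologies. In particular, they do not decide whether $\alpha_g=\bar\alpha$ for unbranched cascades. They show that, unless P=NP, a sharp and efficient theory needs more structure than linearity, positivity and the absence of cycles.

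\newpage
\renewcommand{\thesection}{S\arabic{section}}
\numberwithin{equation}{section}
\begin{center}{\LARGE Supplementary Material}\end{center}

\section{Preliminaries}

From now on $v$ and $y$ are divided by their equilibrium values, and we set $w=v-1$ and $z=\log v$. Let $h$ be the impulse response $e_d^Te^{At}e_1$, normalized to be a probability density on $[0,\infty)$. Then \eqref{eq:cl} gives
\begin{equation}
\dot z=\alpha\mu(1-y),\qquad y(t)=\int_0^th(s)v(t-s)\,ds+y_0(t),
\end{equation}
where $y_0\ge0$ is the exponentially decaying contribution of $x(0)$. For a kernel $f$ on $[0,\infty)$, we write $(f*v)(t)=\int_0^\infty f(s)v(t-s)\,ds$ and denote its Laplace transform by $\widehat f$. The next argument is standard for logistic equations with delay.

\begin{proposition}\label{p:perm}
For every network as in the main text, all $\alpha,\mu,k>0$ and all $x(0)\ge0$, $v(0)>0$, the functions $x$ and $z$ are bounded on $[0,\infty)$. In particular $t^{-1}\int_0^ty\to1$.
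\end{proposition}
\begin{proof}
Since $\dot z\le\alpha\mu$, the solution exists for all $t\ge0$, and $y(t)\ge v(t)\int_0^1h(s)e^{-\alpha\mu s}ds$ for $t\ge1$. The integral is positive because $h$ is analytic and nonzero. Hence $v$ is bounded, and so are $x$ and $\dot z$.

If $z$ were unbounded below, there would be times $t_j\to\infty$ with $z(t_j)\to-\infty$ and $\dot z(t_j)\le0$. Then $v(t_j-s)\to0$ for each $s$, so $y(t_j)\to0$ by dominated convergence. This gives $\dot z(t_j)\to\alpha\mu$, a contradiction. Integrating the equation for $z$ yields the last claim.
\end{proof}

We call a solution \emph{complete} if it is defined on all of $\mathbb R$, with $x$, $v$ and $z$ bounded. Every $\omega$-limit set is compact and consists of complete solutions, and these satisfy $y=h*v$.

We also use the theorem of Motzkin and Straus \cite{MS} in the following form. If a finite graph has no clique of size $K$, then for all nonnegative weights $P_i$ on its vertices,
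\begin{equation}\label{eq:MS}
\Big(\sum_iP_i\Big)^2\le(K-1)\sum_{i\not\sim j}P_iP_j .
\end{equation}
The last sum is over ordered nonadjacent pairs, including those with $i=j$.

\section{From a graph to a pathway}

Throughout, $C$ denotes absolute constants and $n$ exceeds an absolute constant $n_0$. We set
\begin{equation}\label{eq:par}
\begin{gathered}
L=n^8,\qquad R=n^{10},\qquad M=n^{21},\qquad B=n^{31},\\
b=1/M,\qquad c=8nL,\qquad a=b+c,\qquad \eps=B^{-6},\qquad \gamma=B^{15},\qquad N=B^{22}.
\end{gathered}
\end{equation}
Note that $b/a\ge n/(9B)$ and $c/b^2\le B^2$.

\subsection{A translation-invariant graph}

Give vertex $i\in\{1,\dots,n\}$ the label $\theta_i=i+i^2(4n^2)+i^3(4n^2)^2\le n^8$. A sum of three labels determines the first three power sums of the indices, and hence the multiset of indices. Let
\[
\D=\{\theta_i-\theta_j:\ ij\text{ is an edge of }G\},
\]
and call two integers adjacent if their difference lies in the symmetric set $\D$.

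\begin{proposition}[cf.\ \cite{CGV}]\label{p:cay}
This graph on $\mathbb Z$ has the same clique number as $G$.
\end{proposition}
\begin{proof}
The labels of a clique of $G$ form a clique. Conversely, translate a clique of integers so that it contains $0$. Each other element is $\theta_i-\theta_j$ for an edge $ij$. If $\theta_i-\theta_j$ and $\theta_{i'}-\theta_{j'}$ are adjacent, uniqueness of triple sums gives $(e_i-e_j)-(e_{i'}-e_{j'})=e_p-e_q$ in $\mathbb Z^n$ for an edge $pq$. Hence either $j=j'$ and $ii'$ is an edge, or $i=i'$ and $jj'$ is an edge. Distinct ordered pairs, any two of which agree in a coordinate, all agree in the same coordinate. The common vertex and the remaining ones form a clique of $G$ of the same size.
\end{proof}

\subsection{A periodic interaction}

Let $\psi$ be the threefold convolution of the indicator of $[-\frac1{12},\frac1{12}]$, normalized in $L^2$, and let $\Lambda$ be its convolution with itself. Thus $\Lambda$ is a quintic B-spline with rational coefficients. It is even, of class $C^4$, supported in $[-\frac12,\frac12]$ and strictly decreasing on $[0,\frac12]$. Moreover $\Lambda(0)=1$, $\Lambda''(0)<0$ and $|\Lambda'|\le7$. Define
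\[
g(j)=\begin{cases}\frac32-K,&j=0,\\ 1,&j\in\D,\\ -n,&0<|j|\le R,\ j\notin\D,\\ 0,&|j|>R,\end{cases}
\qquad\quad W(t)=\sum_{j,l\in\mathbb Z}g(j)\,\Lambda(t-j-lM).
\]
The function $W$ is even and $M$-periodic, with $|W|\le n$, $|W'|\le7n$ and $\|W\|_{C^4}\le Cn$. For measures on the circle $\mathbb R/M\mathbb Z$, put
\[
(WU)(t)=\int W(t-t')\,dU(t'),\qquad \E(U,U')=\int WU\,dU',\qquad \E(U)=\E(U,U).
\]

\begin{proposition}\label{p:no}
If $G$ has no clique of size $K$, then $\E(U)\le0$ for every finite nonnegative measure $U$.
\end{proposition}
\begin{proof}
Let $P\ge0$ be the $M$-periodic function obtained by convolving $U$ with $\psi$, and let $C_j=\int_0^MP(t)P(t+j)\,dt\ge0$. Then $\E(U)=\sum_jg(j)C_j$. By Proposition \ref{p:cay}, inequality \eqref{eq:MS} applies to the integers $1,\dots,R$ with weights $P(t+1),\dots,P(t+R)$. Integrating it over $t$ gives $\sum_j\tilde g(j)C_j\le0$, where
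\[
\tilde g(j)=\Big(1+\frac1{2n}\Big)\Big(1-\frac{|j|}R\Big)_+\big(1-(K-1)\mathbf 1_{j\notin\D}\big).
\]
On $\D$ we have $\tilde g\ge(1+\frac1{2n})(1-n^{-2})\ge1$. Elsewhere $\tilde g\ge-(1+\frac1{2n})(K-2)\ge\frac32-K\ge-n$, and $\tilde g=0$ for $|j|>R$. Hence $g\le\tilde g$, which proves the claim.
\end{proof}

Suppose now that the clique number $\omega$ of $G$ is at least $K$. Let $\Cl$ be the set of labels of a maximum clique, and let $\Pi_\phi$ be the uniform probability measure on $\Cl+\phi$. We have
\begin{equation}\label{eq:mat}
\big(g(\theta-\theta')\big)_{\theta,\theta'\in\Cl}=\mathbf 1\mathbf 1^T-(K-\tfrac12)I,\qquad E_*:=\E(\Pi_\phi)=1-\frac{K-1/2}\omega\ge\frac1{2n}.
\end{equation}
For a probability measure $U$, define
\[
D(U)=E_*-\E(U),\qquad \ell(U)=E_*-\max_\phi\E(U,\Pi_\phi),\qquad \Delta_\phi(t)=\min\{\tfrac12,\operatorname{dist}(t,\Cl+\phi)\}.
\]

\begin{proposition}\label{p:yes}
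If $\phi$ attains the maximum in $\ell(U)$, then $\int\Delta_\phi^2\,dU\le Cn\,\ell(U)$. If in addition $\ell(U)\le n^{-7}$, then
\[
\ell(U)\le\tfrac23D(U)\qquad\text{and}\qquad\max WU-\E(U)\ge\tfrac13D(U).
\]
\end{proposition}
\begin{proof}
Rotate so that $\phi=0$, and let $F=W\Pi_0$. Then $F(t)=F(j)\Lambda(t-j)$ whenever $j$ is an integer and $|t-j|\le\frac12$. For $j\in\Cl$ we have $F(j)=E_*$.

At the other integer points of the circle, $F(j)\le0$. Indeed, a positive term in $F(j)$ means that $j-\theta\in\D$ for some $\theta\in\Cl$ and some representative $j$. All differences $j-\theta'$ with $\theta'\in\Cl$ then have size at most $R$. By Proposition \ref{p:cay}, one of them lies outside $\D$, and its weight $-n$ outweighs the others. It follows that $E_*-F\ge E_*\Delta_0^2/C$, and therefore
\[
Q:=\int\Delta_0^2\,dU\le Cn\,\ell(U).
\]

For $\theta\in\Cl$, let $I_\theta=(\theta-\frac12,\theta+\frac12)$, $\nu_\theta=U(I_\theta)-1/\omega$ and $\pi_\theta=\int_{I_\theta}(t-\theta)\,dU$. Write $U-\Pi_0=\mathcal T+\mathcal R$, where $\mathcal T$ is the distribution $f\mapsto\sum_\theta(\nu_\theta f(\theta)+\pi_\theta f'(\theta))$. Taylor's formula gives $|\mathcal R(f)|\le4Q\|f\|_{C^2}$. Taking $f=1$ yields $|\sum\nu_\theta|\le4Q$. Optimality of $\phi=0$ gives $\int F'dU=0$, so taking $f=F'$ yields
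\[
E_*|\Lambda''(0)|\,\Big|\sum\pi_\theta\Big|\le CnQ,\qquad\text{and thus}\qquad\Big|\sum\pi_\theta\Big|\le Cn^2Q.
\]
At integers, $W'=0$ and $W''=\Lambda''(0)W$. Hence \eqref{eq:mat} gives
\[
\E(\mathcal T)=\Big(\sum\nu_\theta\Big)^2-(K-\tfrac12)|\nu|^2+|\Lambda''(0)|\Big[\Big(\sum\pi_\theta\Big)^2-(K-\tfrac12)|\pi|^2\Big],
\]
with Euclidean norms. Also $|\E(\mathcal T,\mathcal R)|\le Cn^{3/2}Q(|\nu|+|\pi|)$ and $|\E(\mathcal R)|\le CnQ^2$. The negative squares absorb the cross term, so
\[
\E(U-\Pi_0)\le Cn^4Q^2\le Cn^6\ell(U)^2\le\tfrac12\ell(U)
\]
when $\ell(U)\le n^{-7}$. Since $D(U)=2\ell(U)-\E(U-\Pi_0)$, we get $\ell\le\frac23D$. Finally, $\max WU-\E(U)\ge\E(U,\Pi_0)-\E(U)=D-\ell\ge D/3$.
\end{proof}

\subsection{Realization by a pathway}

We take $a_0=a/\gamma$, write $\lambda=\alpha/\alpha_0$, and measure time in units of $\gamma$. All species of \eqref{eq:path} then have exit rate $\gamma$, and the controller equation is
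\begin{equation}\label{eq:z}
\dot z=\lambda a(1-y).
\end{equation}
With $h$ expressed in these units, define
\[
H(t)=a\int_t^\infty h(s)\,ds,\qquad H_*(t)=e^{-\eps t}\big(c+\eps LW(t)\big).
\]
Since $c=8nL$ and $W(0)<0$, the function $H_*$ is positive, decreasing and at most $c$.

\begin{proposition}\label{p:real}
One can compute in polynomial time a pathway with $d=N+1$ species, whose $p_i$ are ratios of integers not exceeding $\gamma$, such that $\|H-H_*\|_{L^1}\le B^{-2}$.
\end{proposition}
\begin{proof}
Let $S_*\ge0$ be a random variable with $\Pr(S_*>t)=H_*(t)/a$, and let $J_*=\min\{\lfloor\gamma S_*\rfloor+1,N\}$. Compute positive multiples $1=q_1\ge\dots\ge q_N$ of $1/\gamma$ with $|q_i-\Pr(J_*\ge i)|\le2/\gamma$. To do so, approximate each of these explicit numbers and take running minima. Put $q_{N+1}=0$ and $p_i=q_{i+1}/q_i$.

A molecule entering the pathway visits $J$ species before $\Sp{Y}$, where $\Pr(J\ge i)=q_i$. Its total lifetime $S$ has density $h$ and is a sum of $J+1$ independent exponential variables of rate $\gamma$. Couple $J$ and $J_*$ by their quantiles, so that $\mathbb E|J-J_*|\le2N/\gamma$. Then
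\[
\mathbb E|S-S_*|\le\frac{\sqrt{N+1}}\gamma+\frac{2N}{\gamma^2}+\frac2\gamma+\mathbb E(S_*-N/\gamma)_+\le2B^{-4},
\]
because the last term is at most $e^{-B}/\eps$. We conclude with $\|H-H_*\|_{L^1}\le a\,\mathbb E|S-S_*|$.
\end{proof}

For this pathway, set $f(t)=H(t)-ce^{-\eps t}$ and $f_*(t)=\eps Le^{-\eps t}W(t)$. Since $\int_0^M|W|\le n(2R+1)$, we have for $0<\lambda\le n$
\begin{equation}\label{eq:f}
\|f_*\|_{L^1}\le5n^{-2},\qquad\|f-f_*\|_{L^1}\le B^{-2},\qquad\lambda\|f\|_{L^1}\le6/n .
\end{equation}

\section{Analysis of the closed loop}

\subsection{Local stability}

\begin{proposition}\label{p:loc}
Let $0<\lambda\le n$ and $\rho,\tau\in[0,1]$. All roots of $s(1+\rho+\tau s)+\lambda a\widehat h(s)=0$ have negative real part.
\end{proposition}
\begin{proof}
The claim holds for small $\lambda$, since the simple root at the origin moves to the left and the other roots stay near $-\gamma$ or $-(1+\rho)/\tau$. It remains to exclude roots $s=i\Omega$ with $\Omega>0$. We have
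\[
a\widehat h(s)=a-s\widehat H(s)=b+\frac{c\eps}{s+\eps}-s\widehat f(s).
\]
The imaginary part of the equation gives $1+\rho=\lambda c\eps/(\Omega^2+\eps^2)+\lambda\operatorname{Re}\widehat f(i\Omega)$, so $\Omega^2\le2\lambda c\eps$. The real part gives $\tau\Omega^2\ge\lambda(b-\Omega)$. Hence $b\le\sqrt{2nc\eps}+2c\eps$, which contradicts \eqref{eq:par}.
\end{proof}

Every eigenvalue of the linearized closed loop is either $-\gamma$ or a root of this equation with $\rho=\tau=0$. This proves Theorem \ref{t:main}(a).

\subsection{A priori bounds}\label{s:bounds}

Let $0<\lambda\le n$. We consider solutions for which $y=h*v$ and $v(t)e^{-\lambda at}$ is nonincreasing on $\mathbb R$. They are either complete solutions, or forward solutions preceded by a prescribed input history $0\le v(t)\le B$ for $t\le0$. In both cases $y\ge\widehat h(\lambda a)v$, and
\[
\widehat h(\lambda a)=1-\lambda\widehat H(\lambda a)\ge1-c/a-nB^{-2}\ge2/B .
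\]
Thus $\dot z\le-\lambda a$ whenever $v\ge B$. A forward solution cannot cross this level upwards, and a complete solution above it would be unbounded in the past. Consequently
\begin{equation}\label{eq:hyp}
v\le B,\qquad z\le\log B,\qquad z\le-B/2\ \Longrightarrow\ v\le1/2 .
\end{equation}

Introduce the variables
\[
m(t)=\int_0^\infty\eps e^{-\eps s}v(t-s)\,ds,\quad u=m-1,\quad\varphi=\lambda f*w,\quad\zeta=z-\varphi,\quad\sigma=\zeta+\frac{\lambda b}\eps u .
\]
By \eqref{eq:f}, $|\varphi|\le6B/n<B/2$. We have $\dot u=\eps(w-u)$ and $\frac d{dt}(H*w)=aw-a\,h*w$. Since $f*w=H*w-cu/\eps$, equation \eqref{eq:z} gives
\begin{equation}\label{eq:slow}
\dot\zeta=-\lambda(bw+cu)=-\lambda b\big[w+r(\sigma-\zeta)\big],\qquad\dot\sigma=\frac{a\eps}b(\zeta-\sigma),\qquad r:=\frac{c\eps}{\lambda b^2}.
\end{equation}

\begin{proposition}\label{p:box}
Let $B^{-2}\le\lambda\le n$, so that $r\le B^{-2}$. Under \eqref{eq:hyp}, the square $|\zeta|,|\sigma|\le B$ is forward invariant and contains every complete solution.
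\end{proposition}
\begin{proof}
We always have $\zeta\le\log B+B/2<B$. If $\zeta\le-B$, then $z\le-B/2$ and so $w\le-1/2$. Hence
\begin{equation}\label{eq:push}
\dot\zeta\ge\lambda b/4\qquad\text{whenever }\zeta\le-B\text{ and }\sigma-\zeta\le2B .
\end{equation}
As $\sigma$ relaxes towards $\zeta$, this proves invariance.

On a complete solution, $\sigma$ is an average of past values of $\zeta$, so $\sigma\le B$. If $\sigma-\zeta>2B$, then $\zeta<-B$, so $w<0$ and $\dot u<-\eps u$. Since $u$ is a positive multiple of $\sigma-\zeta$, it would grow exponentially in backward time. Therefore $\sigma-\zeta\le2B$ at all times. Now \eqref{eq:push} and boundedness in the past give $\zeta>-B$, and hence $\sigma\ge-B$.
\end{proof}

\subsection{Global stability in the absence of a clique}

\begin{proposition}\label{p:glob}
If $G$ has no clique of size $K$, the closed loop is globally stable for all $\lambda\in(0,n]$.
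\end{proposition}
\begin{proof}
By the Krylov--Bogolyubov theorem, the $\omega$-limit set of any solution carries an invariant probability measure. Denote expectation by $\av{\cdot}$. The variables above become bounded stationary processes, and the time derivative of any smooth function of them has mean zero. We show that $\av{w^2}=0$. The $\omega$-limit set then contains the equilibrium, and local stability implies convergence.

\emph{Case $\lambda\le B^{-2}$.} Differentiating $e^\zeta-\zeta$ and $u^2$ gives $\av{(e^\zeta-1)(bw+cu)}=0$ and $\av{uw}=\av{u^2}$. With $\beta=v-e^\zeta=v(1-e^{-\varphi})$, we obtain
\[
b\av{w^2}+c\av{u^2}=\av{\beta(bw+cu)}\le\tfrac12\big(b\av{w^2}+c\av{u^2}\big)+\tfrac a2\av{\beta^2}.
\]
Here $|\varphi|\le1$, so $|\beta|\le2B|\varphi|$. Also $\av{\varphi^2}\le\lambda^2\av{w^2}$ and $a/b\le B$. Hence $\av{w^2}\le4B^3\lambda^2\av{w^2}\le(4/B)\av{w^2}$, and $\av{w^2}=0$.

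\emph{Case $B^{-2}\le\lambda\le n$.} Split $w=w_1+w_2$, where $w_1=\min\{w,1\}\in[-1,1]$ and $w_2\ge0$. Proposition \ref{p:box} gives $|z|\le3B/2$. We have
\begin{equation}\label{eq:three}
\av{w^2}\le B\av{wz},\qquad\av{z^2}\le12B\av{wz},\qquad\av{w_1^2+2w_2}\le4\av{wz}.
\end{equation}
In fact these inequalities hold pointwise, because $w^2\le\max\{1,v\}wz$, $z^2\le(1+|z|)wz$, and $z\ge\log2$ when $w\ge1$.

We estimate the two terms of $\av{wz}=\av{w\zeta}+\av{w\varphi}$. Differentiating $\sigma^2$ and $\zeta^2$ gives $\av{\sigma\zeta}=\av{\sigma^2}\ge0$ and
\[
\av{w\zeta}=r\av{\zeta^2-\sigma\zeta}\le2r\av{z^2+\varphi^2}\le\frac{26}B\av{wz}.
\]
For the second term, consider the nonnegative measure $V_t=\int_0^\infty\eps e^{-\eps s}w_2(t-s)\,\delta_{t-s}\,ds$ on the circle. The process $\E(V_t)$ is stationary, because $\E$ is invariant under rotations. It satisfies
\[
\frac d{dt}\E(V_t)=-2\eps\,\E(V_t)+\frac{2\eps}L\,w_2\,(f_**w_2).
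\]
Proposition \ref{p:no} therefore gives $\av{w_2\,(f_**w_2)}=L\av{\E(V_t)}\le0$. The other three terms of $\av{w\,(f_**w)}$ add up to at most $\|f_*\|_{L^1}\av{w_1^2+2w_2}$. By \eqref{eq:f} and \eqref{eq:three},
\[
\av{w\varphi}\le\Big(\frac{20}n+\frac nB\Big)\av{wz}.
\]
Altogether $0\le\av{wz}\le\frac12\av{wz}$, and \eqref{eq:three} gives $\av{w^2}=\av{z^2}=0$.
\end{proof}

\subsection{Persistent oscillations in the presence of a clique}

\begin{proposition}\label{p:osc}
If $G$ has a clique of size $K$ and $1\le\lambda\le n$, then $\limsup_{t\to\infty}y(t)\ge19/18$ on a nonempty open set of positive initial conditions.
\end{proposition}
\begin{proof}
\emph{The initial condition.} For $t\le0$, feed the pathway with the pulse train
\[
v(t)=\frac M\omega\sum_{\theta\in\Cl+\phi_0+M\mathbb Z,\ \theta>t}ae^{-a(\theta-t)}.
\]
This expression is $M$-periodic, has mean $1$ and is at most $2aM\le B$. The function $v(t)e^{-at}$ is nonincreasing. Between two groups of pulses, $v$ rises continuously through the value $1$, so we can choose $\phi_0$ with $v(0)=1$. Let $x(0)>0$ be the response of the pathway to this history, and close the loop at $t=0$.

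Section \ref{s:bounds} applies. We have $|\zeta(0)|<B/2$, and integration by parts gives $|u(0)|\le\eps M$, so $|\sigma(0)-\zeta(0)|\le n$. The solution therefore stays in the square of Proposition \ref{p:box}. For $t\ge0$ this implies
\begin{equation}\label{eq:mz}
|m-1|\le\tfrac12,\qquad\dot\zeta\le2\lambda/M .
\end{equation}

\emph{The memory of the pathway.} Define probability measures on the circle by
\[
U_t=\frac1{m(t)}\int_0^\infty\eps e^{-\eps s}v(t-s)\,\delta_{t-s}\,ds,\qquad\text{so that}\qquad\dot U_t=\frac{\eps v}m(\delta_t-U_t).
\]
Write $\Phi_t=WU_t$, $D=D(U_t)$ and $\ell=\ell(U_t)$. The pulses of the history have mean width $1/a$, and the weight $e^{-\eps s}$ varies by a factor $e^{\eps M}$ over a period. Hence
\[\|\Phi_0-W\Pi_{\phi_0}\|_\infty\le7n/a+Cn\eps M\le1/L .
\]
Over any time interval of length $M$, the measure $U_t$ moves by at most $4\eps BM\le B^{-4}$ in total variation. Thus $D,\ell\le3/L$ on $[0,M]$.

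By \eqref{eq:f}, $\varphi(t)$ equals $\lambda Lm(t)\Phi_t(t)$ plus a constant, up to an error of at most $n/B$. Moreover $\|\partial_t(m\Phi_t)\|_\infty\le2\eps nB$. Together with \eqref{eq:mz}, this gives
\begin{equation}\label{eq:star}
z(t)-z(t')\le\lambda Lm(t)\big[\Phi_t(t)-\Phi_t(t')\big]+3\lambda\qquad(0\le t-M\le t'\le t).
\end{equation}

\emph{The memory stays near the clique.} Let $t\ge M$ and suppose that $\ell\le n^{-7}$. In \eqref{eq:star}, choose $t'$ to maximize $\Phi_t$, and use $z(t')\le\log B$. Since $\dot D=\frac{2\eps v}m(\E(U_t)-\Phi_t(t))$, Proposition \ref{p:yes} yields
\begin{equation}\label{eq:D}
\dot D\le\frac{2\eps v}m\Big[\frac{\log B+3\lambda-z}{\lambda Lm}-\frac D3\Big].
\end{equation}
Now $-vz\le-v\log m+(m-v)\le v+(m-v)$, and $\eps(m-v)/m^2=\frac d{dt}m^{-1}$. With $\Xi=2/(\lambda Lm)$, we obtain
\begin{equation}\label{eq:lyap}
\frac d{dt}(D-\Xi)\le\frac{2\eps v}m\Big[\frac{2\log B+12}L-\frac D3\Big],\qquad0\le\Xi\le\frac8L .
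\end{equation}
The bracket is negative when $D\ge n^{-7}/2$.

Suppose that $\max\{D,\ell\}$ first reaches $n^{-7}$ at time $T$. Since $\ell\le\frac23D$ there, $D(T)=n^{-7}$. Let $T_0\in(M,T)$ be the last earlier time at which $D=n^{-7}/2$. Integrating \eqref{eq:lyap} from $T_0$ to $T$ gives $D(T)\le n^{-7}/2+8/L<n^{-7}$, a contradiction. Hence $\ell<n^{-7}$ for all $t\ge0$.

\emph{The overshoot.} Fix $t\ge M$, and let $\phi$ be optimal for $U_t$. Proposition \ref{p:yes} gives $\int\Delta_\phi\,dU_t\le Cn^{-3}$. Choose $t_1\in[t,t+M]$ congruent to $\phi+3n^8$ modulo $M$. For every $\theta\in\Cl+\phi$ we have $W(t_1-\theta)=-n$ and $W(t_1-\frac12-\theta)=0$. The bounds on $W$, on $W'$ and on the motion of $U_t$ then give
\[
\Phi_{t_1}(t_1)-\Phi_{t_1}(t_1-\tfrac12)\le-n+2 .
\]
By \eqref{eq:star}, $z$ drops by at least $\lambda Ln/4$ on $[t_1-\frac12,t_1]$. At some point of this interval, therefore,
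\[
y-1=-\frac{\dot z}{\lambda a}\ge\frac{Ln}{2a}\ge\frac1{18}.
\]

\emph{Nearby initial conditions.} Keep the same history, and take any sufficiently close initial state with $v(0)<1$. The function $v(t)e^{-\lambda at}$ is still nonincreasing. Now $y=h*v+\tilde y$, where $\tilde y$ is arbitrarily small in $L^1\cap L^\infty$, so \eqref{eq:hyp} persists. Adding $\lambda a\int_t^\infty\tilde y$ to $\varphi$ restores \eqref{eq:slow} exactly. This term fits within the slack in $|\varphi|<B/2$ and in \eqref{eq:star}, and the rest of the proof is unchanged.
\end{proof}

\subsection{Proofs of Theorem \ref{t:main} and Corollary \ref{c:main}}

Theorem \ref{t:main} follows from Propositions \ref{p:real}, \ref{p:loc}, \ref{p:glob} and \ref{p:osc}.

For the corollary, pad $G$ with isolated vertices so that $n\ge n_0$, and take $\mu=k=1$. Global stability fails at $\alpha=\alpha_0$ exactly when $G$ has a clique of size $K$, which proves (a). With such a clique, $\alpha_g\le\alpha_0$. Without one, $d^{-1/700}\alpha_g\ge d^{-1/700}n\alpha_0>\alpha_0$. An algorithm as in (b) would therefore decide the clique problem. A system as in (c) would have a short certificate at $\alpha=\alpha_0$ exactly when there is no clique of size $K$, and this would put a coNP-complete problem in NP. \qed

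\section{The antithetic controller}

Let $\rho=4B^{-2}$ and $\tau=\rho/a$, and choose $k=1/(\gamma\tau)$ and $\eta=ka/\gamma$ in \eqref{eq:aif}. Put
\[
v=kz_1,\qquad\xi=\eta z_2/k\ge0,\qquad w=v-1,\qquad z=1+\rho w-\xi .
\]
The pathway has unit static gain, so $y$ is again the response to $v$ through the kernel $h$. In the rescaled time,
\begin{equation}\label{eq:aif2}
\dot z=a(1-y),\qquad\tau\dot v=1-v\xi .
\end{equation}
The first equation is \eqref{eq:z} with $\lambda=1$. The second replaces the relation $v=e^z$.

\begin{proof}[Proof of Theorem \ref{t:aif}]
Linearization gives $z=(1+\rho)w+\tau\dot w$, so Proposition \ref{p:loc} proves local exponential stability. For $\lambda=1$, the relation $v=e^z$ was otherwise used only to obtain boundedness, \eqref{eq:hyp}, \eqref{eq:three} and \eqref{eq:lyap}. We derive these four facts from \eqref{eq:aif2}.

\emph{Boundedness and \eqref{eq:hyp}.} Let $t_0=\tau B/4=1/(aB)$. Since $H$ is nonincreasing and $H_*\le c$, we have $H(t_0)\le c+B^{-2}/t_0$. Hence $\int_0^{t_0}h\ge b/a-1/B\ge8/B$. Since $\dot v\le1/\tau$, the inequality $v(t)\ge B/2$ implies $v\ge B/4$ on $[t-t_0,t]$, and so $y(t)\ge2$. This holds for $t\ge t_0$ on every nonnegative solution. It holds for all $t\ge0$ after the history of Proposition \ref{p:osc}, whose upward slope is at most $aB\le1/\tau$.

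If $z\ge1+\rho B/2$, then $v\ge B/2$ because $\xi\ge0$, and so $\dot z\le-a$. If $z\le1+\rho B/2$ and $v\ge B$, then $v\xi\ge B\rho(B/2-1)\ge3/2$, and so $\tau\dot v\le-1/2$. Thus $z\le1+\rho B/2\le\log B$ and $v\le B$ hold eventually on every solution. They hold at all times on complete solutions, and on the solution started from the pulse train with $\xi(0)=1$, for which $z(0)=0$. A small term $\tilde y$ and a small change of the initial state do not affect these conclusions.

With these bounds, $|\dot z|\le aB$, after a transient in the case of a general solution. If $z(t)\le-B/2$, then $\xi\ge B/2$ on $[t-\tau,t]$, and therefore $v(t)\le Be^{-B/2}+2/B\le1/2$. This completes \eqref{eq:hyp}. In the same way, $z(t_j)\to-\infty$ forces $v(t_j-s)\to0$ for each $s$. The argument of Proposition \ref{p:perm} then bounds $z$ from below, so every solution is bounded.

\emph{The inequalities \eqref{eq:three}.} On a complete solution, Proposition \ref{p:box} gives $\xi\le2B$, and hence $v\ge1/(2B)$. Let $\chi=\xi-1/v=-\tau\dot v/v$. Then
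\[
z=\frac wv+\rho w-\chi,\qquad\tau\dot\chi=-\Big(\rho v+\frac1v\Big)\chi+\rho\,h*w .
\]
Since $w\chi$ is a time derivative, $\av{wz}\ge\av{w^2/v}$. Differentiating $\chi^2$ gives $\av{\chi^2}\le(\rho B)^2\av{w^2}\le\av{w^2}$. Now \eqref{eq:three} follows from the pointwise bounds
\[
w^2\le B\,\frac{w^2}v,\qquad\frac{w^2}{v^2}\le2B\,\frac{w^2}v,\qquad w_1^2+2w_2\le4\,\frac{w^2}v .
\]

\emph{The inequality \eqref{eq:lyap}.} By \eqref{eq:aif2} and $m\ge1/2$,
\[
-vz=1-\tau\dot v-v(1+\rho w)\le2v+2(m-v)-\tau\dot v .
\]
Insert this in \eqref{eq:D} and take $\Xi=\dfrac4{Lm}-\dfrac{2\eps\tau v}{Lm^2}\in[0,8/L]$. We obtain
\[
\frac d{dt}(D-\Xi)\le\frac{2\eps v}m\Big[\frac{\log B+5}{Lm}-\frac{2\tau\dot m}{Lm^2}-\frac D3\Big],
\]
which implies \eqref{eq:lyap} because $-\dot m\le\eps m$.

The proofs of Propositions \ref{p:glob} and \ref{p:osc} now apply with $\lambda=1$, and the theorem follows.
\end{proof}

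\end{document}
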